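\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Mid}{Mid}
\begin{document}

\begin{center}
\textbf{\large The Influence of a Single Agent in Consensus on Riemannian Manifolds}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract} Euclidean consensus with doubly stochastic weights gives each of $n$ agents an influence of exactly $1/n$ on the limit. We ask what becomes of this on a Riemannian manifold. Let the curvature be at most $\kappa$, let the agents lie in a ball of radius $r$ below the convexity radius, and put $\beta=4\kappa r^2/\pi^2$. Under pairwise gossip one agent can move the limit by at most $O(n^{\beta-1})$, and this order is attained on spheres. The bound comes from an exact extremal law. On every network, the ratio of Riemannian to Euclidean influence is dominated in increasing convex order by $e^{\kappa\tau/2}$, where $\tau$ is the exit time of Brownian motion from $(-r,r)$. This holds for Fr\'echet mean consensus and, in the limit of small steps, for gradient descent on the consensus potential, where it is sharp on fixed unweighted graphs. We deduce the best network-independent $\ell^p$ Lipschitz constants, which are finite exactly when $p>1/(1-\beta)$. We also show that the consensus potential on a spherical cap is comparable to a convex function if and only if $r<\pi/\sqrt{8\kappa}$.\\

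\noindent\textbf{Key words} Riemannian Consensus, Gossip, Sensitivity, Geodesic Convexity.

\section{Introduction}

Distributed optimization relies on a consensus step that treats all agents alike. In Euclidean space this step preserves the average, so an error at one of $n$ nodes enters the result with weight $1/n$, whatever the network. The averaging of measurement noise and the tolerance of a few wrong initial values both rest on this fact.

The algorithm of Shah \cite{Shah} for distributed optimization on a manifold $\M$ takes its consensus step from \cite{Tron}. For a graph with edge set $\mathcal E$, the step is
\begin{equation}\label{S1}
w^i_{k+1}=\Exp_{w^i_k}\big(-\epsilon\grad_{w^i_k}\varphi(\w_k)\big),\qquad
\varphi(\w)=\frac12\sum_{\{i,j\}\in\mathcal E}d^2(w^i,w^j).
\end{equation}
It does not preserve the Fr\'echet mean, and its limit depends on the network. The analysis in \cite{Shah} controls the step through Lemma 4 of that paper, which asserts that $\varphi$ is locally convex in positive curvature as well. That assertion fails on the sphere: two points moving along neighbouring meridians are farthest apart at the equator. A round of averaging can therefore amplify a perturbation, and the amplification can build up over many rounds. This leads to our question:
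\begin{center}
\emph{How far can one agent, or a fraction $\alpha$ of the agents, move the consensus value?}
\end{center}

\textit{Overview of the present work}: Let $\kappa$, $r$ and $\beta$ be as in the abstract. The answer is of order $n^{\beta-1}$ for one agent under gossip, and of order $\alpha^{1-\beta}$ for a fraction $\alpha$ (Corollary \ref{cor} and Theorem \ref{single}). On a sphere $\beta=(r/r_c)^2$, where $r_c$ is the convexity radius. At the radius $r_c/2$ used in \cite{Shah}, one agent can thus have influence $n^{-3/4}$. Theorem \ref{main} bounds the whole distribution of influences, and Theorem \ref{sharp} shows that the resulting constants are exact. Theorem \ref{convex} determines how much of the convexity of $\varphi$ can be recovered. Theorem \ref{ring} shows that a ring already produces over $90\%$ of the exponent $\beta$. There are two difficulties.

(i) The loss in each round must be summed without any information on the network. We do this with a comparison function built from a Brownian exit time.

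(ii) The extremal examples are exponentially large trees of midpoints. They have to be realized on a fixed graph or, for the result on one agent, compressed so that only boundedly many inputs are perturbed.

Two points are left open. For (\ref{S1}) with a fixed step size, our upper bound has an exponent $b>\beta$, which tends to $\beta$ as the step tends to zero. For one agent on a fixed graph, a gap remains between the ring example and the upper bound.\\

\textit{Relevant Literature}: Convergence of (\ref{S1}) and its weighted form is studied in \cite{Tron,Sahin}, of Fr\'echet mean consensus in \cite{Chen,Nguyen}, and of midpoint gossip in \cite{Bell}. These works bound the disagreement between agents rather than the sensitivity of the limit. The influence of an agent in linear averaging is the subject of \cite{Golub}. For a single Fr\'echet mean the influence of a point is $O(1/n)$. This is shown in \cite{Brunel} for small balls, and the Wasserstein-1 Lipschitz bound of \cite[Proposition 4.8]{Bouk} covers all radii below $\pi/(2\sqrt\kappa)$. Our results show that no such bound survives iteration, on any spherical cap.

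The closest work is on manifold-valued martingales. Kendall \cite{Ken1} constructed, on every cap smaller than a hemisphere, a convex function comparable to $d^p$ for some $p$ depending on the radius; see also \cite[Section 2]{Arn}. By Jensen's inequality this gives an $\ell^p$ bound for iterated means. Picard \cite{Pic1,Pic2} derived $L^p$ estimates from exponential moments of the quadratic variation, under a radius condition that involves the conjugate exponent. Our upper bound descends from his argument, and we claim no novelty for the sufficiency of such a condition. For $p=\infty$ the secant factor below is familiar from the maximum principle of J\"ager and Kaul \cite{JK}. The use of a value function to prove a sharp inequality is Burkholder's method \cite{Burk}, and convex functions defined by an infimum over martingales occur in \cite{Ken2}. To our knowledge, the extremal law, the endpoint bound $\alpha^{1-\beta}$, the treatment of (\ref{S1}) and all the lower bounds are new.

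Section 2 collects background. Section 3 defines influence and constructs the comparison function. Section 4 contains the main results, and Section 5 gives two examples. Two technical proofs are in the appendices.\\

\textit{Some Notation}: Boldface denotes a configuration $\w_k=(w^1_k,\dots,w^n_k)$, with the agent as superscript and time as subscript. We write $\Log_x=\Exp_x^{-1}$ and $p'=p/(p-1)$, with $\infty'=1$. For two initial configurations we put $d_j=d(w^j_0,\tilde w^j_0)$. Unnumbered constants $c,C>0$ may change from line to line. They never depend on the network or on time.

\section{Additional Background}

\subsection{Basic Definitions}

\textbf{(i) The ball:} $\M$ is a complete smooth manifold with sectional curvature at most $\kappa>0$. We fix
\[
0<r<r_c:=\tfrac12\min\{\operatorname{inj}\M,\pi/\sqrt\kappa\},\qquad \beta:=4\kappa r^2/\pi^2\in(0,1),
\]
and let $\X$ be the closed ball of radius $r$ about a point $o$. Any two points of $\X$ are joined by a unique minimizing geodesic, and it lies in $\X$.\\

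\noindent\textbf{(ii) Comparison estimates:} For $|t|<\pi$ put
\[
\sigma(t)=t/\sin t,\qquad h(t)=1-t\cot t.
\]
The functions $\sigma$, $\log\sigma$ and $h$ are power series in $t^2$ with nonnegative coefficients. Also $\log\sigma(t)\ge t^2/6$ and $h(t)\ge t^2/3$. Let $H_{x,y}$ be the Hessian of $\frac12d^2(\cdot,y)$ at $x$, so that the vector field $x\mapsto\Log_xy$ has covariant derivative $-H_{x,y}$. For $x,y\in\X$, the Hessian and Rauch comparison theorems \cite{Sakai} give
\begin{equation}\label{comp}
H_{x,y}\succeq\big(1-h(\sqrt\kappa\,d(x,y))\big)\mathrm{Id},\qquad
\|D_y\Log_xy\|\le\sigma(\sqrt\kappa\,d(x,y)).
\end{equation}
In particular, $f:=\frac12d^2(o,\cdot)$ is strongly convex on $\X$.\\

\noindent\textbf{(iii) Fr\'echet means:} Let points $y_j$ lie in an open ball of radius less than $r_c$, and let $(q_j)$ be a probability vector. Then $\sum_jq_jd^2(\cdot,y_j)$ has a unique minimizer. It lies in that ball and is the only zero of $z\mapsto\sum_jq_j\Log_zy_j$ there \cite[Theorem 2.1]{Afsari}. Hence means of points of $\X$ lie in $\X$.\\

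\noindent\textbf{(iv) Exit times:} Let $2T$ be the exit time from $(-\pi/2,\pi/2)$ of a standard Brownian motion $B$ started at $0$. For $0<b<1$ put $Z_b=e^{bT}$. By scaling, $Z_\beta$ has the law of the variable $e^{\kappa\tau/2}$ in the abstract. The classical formula for the Laplace transform of $T$ gives, for $1<p\le\infty$,
\begin{equation}\label{Kp}
K_p(b):=\big(\EX Z_b^{p'}\big)^{1/p'}=
\begin{cases}\big(\cos\frac\pi2\sqrt{p'b}\,\big)^{-1/p'}&\text{if }p>1/(1-b),\\ \infty&\text{otherwise.}\end{cases}
\end{equation}
We also have $e^{-t}\le\PR(T>t)\le\frac4\pi e^{-t}$. The lower bound follows from $\EX[\cos B_{2t};T>t]=e^{-t}$. The upper bound follows from the alternating series $\PR(T>t)=\frac4\pi\sum_{m\ge0}\frac{(-1)^m}{2m+1}e^{-(2m+1)^2t}$. For $0\le\alpha\le1$ let
\[
A_b(\alpha):=\inf_{\lambda\ge0}\{\lambda\alpha+\EX(Z_b-\lambda)_+\}.
\]
This is the integral over $(0,\alpha)$ of the decreasing rearrangement of $Z_b$. The tail bounds give
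\begin{equation}\label{Ab}
\frac{\alpha^{1-b}}{1-b}\le A_b(\alpha)\le\Big(\frac4\pi\Big)^{b}\frac{\alpha^{1-b}}{1-b}.
\end{equation}

\subsection{Euclidean Consensus}

A network is a sequence of row stochastic $n\times n$ matrices $Q_k=[q_{ij}(k)]$. Put $P(k)=Q_{k-1}\cdots Q_0$. Linear averaging gives $w^i_k=\sum_jP_{ij}(k)w^j_0$, so $P_{ij}(k)$ is the Euclidean influence of agent $j$ on agent $i$. Under the usual assumptions of double stochasticity, connectivity and aperiodicity, it tends to $1/n$.

\subsection{Consensus on Riemannian Manifolds}

We consider three protocols.
\begin{enumerate}
\item[(C1)] (\textit{Gradient step}) $w^i_{k+1}=\Exp_{w^i_k}\big(\sum_jq_{ij}(k)\Log_{w^i_k}w^j_k\big)$. We call $s=\sup_{i,k}(1-q_{ii}(k))$ the step length. Iteration (\ref{S1}) is the case $q_{ij}=\epsilon$ on edges. There $s=\epsilon\Delta$, where $\Delta$ is the maximum degree.
\item[(C2)] (\textit{Fr\'echet step}) $w^i_{k+1}$ is the Fr\'echet mean of the $w^j_k$ with weights $q_{ij}(k)$.
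\item[(C3)] (\textit{Gossip}) At each time the two agents of a prescribed pair move to their midpoint. This is a special case of (C2). A schedule is \emph{complete} if, from some time on, it cycles through all pairs.
\end{enumerate}
For $y:\{\pm1\}^N\to\X$, the \emph{iterated midpoint} $\Mid(y)$ is obtained by taking midpoints over the last sign, then over the one before it, and so on. It is the output of a gossip schedule on $2^N$ agents with $P_{ij}=2^{-N}$.

\section{Influence on Riemannian Manifolds}

The \emph{influence} of agent $j$ on agent $i$ at time $k$ is the operator norm
\[
I_{ij}(k):=\big\|\partial w^i_k/\partial w^j_0\big\|,
\]
which depends on $\w_0$. To see what governs it, consider the unit sphere in $\mathbb R^3$. There
\begin{equation}\label{mid}
\text{the midpoint of $x$ and $y$ is }\frac1{\cos\delta}\cdot\frac{x+y}2,\qquad\delta=\tfrac12d(x,y).
\end{equation}
A perturbation normal to the geodesic is averaged and then multiplied by $1/\cos\delta\approx e^{\delta^2/2}$. Following a value backwards through the network produces a random walk confined to $\X$, and the factors multiply to about the exponential of half its quadratic variation. We will show that Brownian motion on a diameter is the worst case.

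Fix $b\in(\beta,1)$ and put $R=\frac\pi2\sqrt b$. Influences and $\beta$ are unchanged when the metric is scaled. Since $\sqrt\kappa\,r<R$, we may assume in this section, in the proof of Theorem \ref{main} and in Appendix I that
\[
\kappa<1,\qquad r<R<\pi/2.
\]
Let $\Phi:[0,\infty)\to\mathbb R$ be convex, nondecreasing and $C^1$, with bounded derivative. Let $\tau_R$ be the exit time of $B$ from $(-R,R)$, and let $\EX_\xi$ refer to $B_0=\xi$. For $\omega>0$ and $x\in\X$ define
\[
u(\xi,\omega)=\EX_\xi\Phi(\omega e^{\tau_R/2}),\qquad U(x,\omega)=u(d(o,x),\omega).
\]

\begin{lem}\label{bell}
$U$ is smooth, and it is convex and nondecreasing in $\omega$. It satisfies $U(x,\omega)\ge\Phi(\omega)$ and $U(x,1)\le\EX\Phi(Z_b)$. With $C_0=rR/(R-r)$,
\[
\Hess_xU\preceq-\omega U_\omega\,\mathrm{Id},\qquad\|\grad_xU\|\le C_0\,\omega U_\omega.
\]
\end{lem}

\begin{proof}
Since $\EX_\xi e^{\tau_R/2}=\cos\xi/\cos R$, the function $u$ is locally bounded. By the strong Markov property, $u(\xi,e^{t/2})$ is space-time harmonic. Hence it is smooth for $|\xi|<R$, and
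\[
u_{\xi\xi}=-V,\qquad V(\xi):=\omega u_\omega=\EX_\xi\big[\omega e^{\tau_R/2}\Phi'(\omega e^{\tau_R/2})\big]\ge0.
\]
As $u$ is even in $\xi$, $U$ is smooth and $-u_\xi(\rho,\omega)=\int_0^\rho V\ge0$. Thus $U(x,1)\le u(0,1)=\EX\Phi(Z_b)$. Convexity, monotonicity and $U\ge\Phi$ are immediate from the definition.

Let $0\le\xi\le\rho\le r$. Start $B$ at $\xi$ and apply the strong Markov property at its exit time $\tau_\rho$ from $(-\rho,\rho)$. Since $\Phi'$ is nondecreasing,
\[
V(\xi)\ge\EX_\xi[e^{\tau_\rho/2}]\,V(\rho)=\frac{\cos\xi}{\cos\rho}V(\rho).
\]
Integration gives $-u_\xi(\rho,\omega)\ge V(\rho)\tan\rho$. Now let $\rho=d(o,\cdot)$, so that $\Hess U=u_{\xi\xi}\,d\rho^2+u_\xi\Hess\rho$. By (\ref{comp}), $\Hess\rho\succeq\cot\rho$ on the orthogonal complement of $\grad\rho$. This proves the Hessian bound away from $o$, and it holds at $o$ by continuity.

Started at $\rho$, the motion hits $\xi$ before $R$ with probability at least $1-r/R$. So $V(\rho)\ge(1-r/R)V(\xi)$, and integration over $\xi\in[0,\rho]$ gives the gradient bound.
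\end{proof}

\begin{lem}\label{tangent}
For $z,y\in\X$ and $\theta=d(z,y)$,
\[
U(y,\omega\sigma(\theta))\le U(z,\omega)+\langle\grad U(z,\omega),\Log_zy\rangle-h(\theta)\,\omega U_\omega(z,\omega).
\]
\end{lem}

\begin{proof}
We may assume $0<\theta<\pi$. Let $g(t,\omega)$, $0\le t\le\theta$, be the value of $U$ along the unit speed geodesic from $z$ to $y$. Then $g_{tt}+\omega g_\omega\le0$. Start $B$ at $t\in(0,\theta)$ and let $\nu$ be its exit time from $(0,\theta)$. By It\^o's formula, $a\mapsto g(B_a,\omega e^{a/2})$, stopped at $\nu$, is a local supermartingale bounded below. So $g(t,\omega)\ge\EX_tg(B_\nu,\omega e^{\nu/2})$. We have
\[
\PR_t(B_\nu=\theta)=\frac t\theta,\quad
\EX_t[e^{\nu/2};B_\nu=\theta]=\frac{\sin t}{\sin\theta},\quad
\EX_t[e^{\nu/2};B_\nu=0]=\frac{\sin(\theta-t)}{\sin\theta}.
\]
Conditioning on $B_\nu$ and using convexity in $\omega$, we get
\[
g(t,\omega)\ge\Big(1-\frac t\theta\Big)g\Big(0,\frac{\omega\sigma(\theta)}{\sigma(\theta-t)}\Big)+\frac t\theta\,g\Big(\theta,\frac{\omega\sigma(\theta)}{\sigma(t)}\Big).
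\]
The two sides agree at $t=0$. Compare their derivatives there, using $\theta\sigma'(\theta)/\sigma(\theta)=h(\theta)$.
\end{proof}

The next lemma concerns one update of agent $i$. We write $y_j\in\X$ for the old values, $q_j$ for the weights, $z$ for the new value, and $\theta_j=d(z,y_j)$.

\begin{lem}\label{step}
There is $s_0=s_0(\M,\X,b)\in(0,\frac12]$ such that the following holds for (C2), and for (C1) with $s\le s_0$. The point $z$ lies in $\X$ and depends smoothly on $(y_j)$. At each configuration there is $\Lambda\ge1$ such that, for all $j$,
\begin{equation}\label{Lam}
\Big\|\frac{\partial z}{\partial y_j}\Big\|\le\Lambda q_j\sigma(\theta_j),\qquad
1-\frac1\Lambda\le\sum_lq_lh(\theta_l)-C_0\Big\|\sum_lq_l\Log_zy_l\Big\|.
\end{equation}
For (C1) we also have $f(z)\le\sum_jq_jf(y_j)-c\sum_jq_jd^2(y_i,y_j)$.
\end{lem}

\begin{proof}
For (C2) we have $\sum_jq_j\Log_zy_j=0$. Take $\Phi(\omega)=\omega$, for which $U=\omega U_\omega>0$. Averaging Lemma \ref{tangent} gives
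\[
0<\sum_jq_jU(y_j,\sigma(\theta_j))\le U(z,1)\Big(1-\sum_jq_jh(\theta_j)\Big).
\]
So we may define $\Lambda$ by $1/\Lambda=1-\sum_jq_jh(\theta_j)$. By (\ref{comp}), $H:=\sum_jq_jH_{z,y_j}\succeq\Lambda^{-1}\mathrm{Id}$. The implicit function theorem gives $\partial z/\partial y_j=q_jH^{-1}D_{y_j}\Log_zy_j$, and (\ref{Lam}) follows. The case (C1) is treated in Appendix I.
\end{proof}

\section{Sensitivity Analysis}

We say that a protocol \emph{has index $b$} in either of two cases:
\begin{itemize}
\item it is (C2) or (C3), and $b=\beta$;
\item it is (C1), $b\in(\beta,1)$, and $s\le s_0(\M,\X,b)$.
\end{itemize}

\subsection{Upper Bounds}

\begin{thm}\label{main}
Consider a protocol of index $b$ on any network, started at any $\w_0\in\X^n$. For all $i,k$ and every convex nondecreasing $\Phi:[0,\infty)\to\mathbb R$,
\begin{equation}\label{icx}
\sum_{j:P_{ij}(k)>0}P_{ij}(k)\,\Phi\Big(\frac{I_{ij}(k)}{P_{ij}(k)}\Big)\le\EX\,\Phi(Z_b).
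\end{equation}
Moreover, $I_{ij}(k)=0$ whenever $P_{ij}(k)=0$.
\end{thm}

\begin{proof}
Every such $\Phi$ is a pointwise limit from below of functions of the kind used in Section 3, so it suffices to treat those. We prove (\ref{icx}) for $b>\beta$. For (C2), dominated convergence then allows $b\downarrow\beta$.

Consider one update. Apply Lemma \ref{tangent} at weight $\Lambda\omega$, followed by the gradient bound of Lemma \ref{bell} and (\ref{Lam}):
\begin{equation}\label{one}
\sum_jq_jU\big(y_j,\omega\Lambda\sigma(\theta_j)\big)\le U(z,\Lambda\omega)-(\Lambda\omega-\omega)U_\omega(z,\Lambda\omega)\le U(z,\omega).
\end{equation}
The last inequality is convexity in $\omega$.

Now run a Markov chain backwards in time from $i_k=i$ and $\omega_k=1$. Given $i_{l+1}$, choose $i_l=j$ with probability $q_{i_{l+1}j}(l)$ and put $\omega_l=\omega_{l+1}\Lambda\sigma(\theta_j)$. Here $\Lambda$ and $\theta_j$ belong to the update that produced $w_{l+1}^{i_{l+1}}$. By (\ref{one}) and Lemma \ref{bell},
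\[
\EX\Phi(\omega_0)\le\EX U(w_0^{i_0},\omega_0)\le U(w^i_k,1)\le\EX\Phi(Z_b).
\]
We have $\PR(i_0=j)=P_{ij}(k)$. The chain rule and (\ref{Lam}) give $I_{ij}(k)\le\EX[\omega_0;i_0=j]$. Jensen's inequality, conditionally on $i_0$, finishes the proof.
\end{proof}

\begin{cor}\label{cor}
Run a protocol of index $b$ from $\w_0$ and from $\tilde\w_0$ in $\X^n$.
\begin{enumerate}
\item[(a)] If $1/(1-b)<p\le\infty$, then $d(w^i_k,\tilde w^i_k)\le K_p(b)\big(\sum_jP_{ij}(k)d_j^p\big)^{1/p}$, with a maximum when $p=\infty$.
\item[(b)] If $d_j=0$ outside a set $J$ with $\sum_{j\in J}P_{ij}(k)\le\alpha$, then $d(w^i_k,\tilde w^i_k)\le A_b(\alpha)\max_jd_j$.
\end{enumerate}
\end{cor}

\begin{proof}
Move each $w^j_0$ to $\tilde w^j_0$ along a geodesic in unit time. Then $w^i_k$ moves with speed at most $\sum_jI_{ij}d_j$. For (a), use H\"older's inequality and (\ref{icx}) with $\Phi(\omega)=\omega^{p'}$. For (b), take $\Phi(\omega)=(\omega-\lambda)_+$ to get $\sum_{j\in J}I_{ij}\le\lambda\alpha+\EX(Z_b-\lambda)_+$.
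\end{proof}

To pass to consensus values we need only the following simple convergence statement.

\begin{lem}\label{conv}
Consider (C1) with a fixed symmetric irreducible matrix and $s\le s_0$, or gossip with a complete schedule. For every $\w_0\in\X^n$, all agents converge to one point $w_\infty(\w_0)$. Corollary \ref{cor} holds for $w_\infty$, with $1/n$ in place of $P_{ij}(k)$.
\end{lem}

\begin{proof}
Each round decreases $\sum_if(w^i_k)\ge0$ by at least $c\sum_{i,j}q_{ij}(k)d^2(w^i_k,w^j_k)$. This follows from Lemma \ref{step} for (C1), and from strong convexity for gossip. These decrements therefore tend to zero. It follows that the diameter of $\w_k$ tends to zero. For (C1) this is by irreducibility. For gossip, the total movement in a cycle tends to zero, and every pair meets in that cycle. Constant configurations are fixed, so Corollary \ref{cor}(a) gives
\[
d(w^i_l,w^1_k)\le K_\infty(b)\max_jd(w^j_k,w^1_k)\qquad(l\ge k).
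\]
Hence the agents have a common limit. Finally, $P_{ij}(k)\to1/n$ in both cases.
\end{proof}

\subsection{Lower Bounds}

We first show that (\ref{S1}) on a fixed graph can imitate an iterated midpoint.

\begin{lem}\label{sim}
For $N\ge1$ and $\eta>0$ there are a connected regular graph, of some degree $\Delta$, and a labelling of its vertices by $\{\pm1\}^N$ with the following properties. All labels occur equally often. For every $y:\{\pm1\}^N\to\X$ and $0<\epsilon\le1/\Delta$, if the agents with label $\zeta$ start at $y(\zeta)$, then (\ref{S1}) converges to a consensus value within $\eta$ of $\Mid(y)$.
\end{lem}

\begin{proof}
See Appendix II.
\end{proof}

In the rest of this subsection $\M$ is a unit sphere of dimension at least two, and $\kappa=1$. We work in a great $2$-sphere with equator $\gamma(\xi)=(\cos\xi,\sin\xi,0)$ and $o=\gamma(0)$. The third coordinate is called the \emph{height}.

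\begin{thm}\label{sharp}
In each case below there are a connected regular graph and two distinct configurations in $\X^n$ such that, for every $0<\epsilon\le1/\Delta$, both runs of (\ref{S1}) reach consensus, at values whose distance $D$ is as stated.
\begin{enumerate}
\item[(a)] Given $1<p\le\infty$ and $K<K_p(\beta)$, we have $D>K\big(\frac1n\sum_jd_j^p\big)^{1/p}$.
\item[(b)] Given $0<\alpha<1$ and $A<A_\beta(\alpha)$, at most $\alpha n$ of the $d_j$ are nonzero and $D>A\max_jd_j$.
\end{enumerate}
The same holds for iterated midpoints. In particular, there is no network-independent $\ell^p$ bound for $p\le1/(1-\beta)$.
\end{thm}

\begin{proof}
Let $\delta=r/m$ with $m$ a positive integer. Let the uniform signs $\zeta\in\{\pm1\}^N$ drive a walk $\xi_t$ that starts at $0$, takes steps $\pm\delta$, and is frozen on reaching $\pm r$. Put $y(\zeta)=\gamma(\xi_N)$. The partial midpoints are the points $\gamma(\xi_t)$, so $\Mid(y)=o$. Let $\nu$ be the number of steps actually taken, and let $W=(\cos\delta)^{-\nu}$. Let $m\to\infty$ with $N=m^3$. By Donsker's theorem, $\delta^2\nu$ converges in law to the Brownian exit time from $(-r,r)$. Hence $W$ converges in law to $Z_\beta$.

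Given numbers $a(\zeta)\ge0$, move each $y(\zeta)$ along a smooth curve $y_t(\zeta)$ in $\X$ with initial velocity $(0,0,a(\zeta))$, and keep it fixed if $a(\zeta)=0$. At $\gamma(\pm r)$, rotation about the axis through $o$ provides such a curve. Then $d(y_t(\zeta),y(\zeta))=ta(\zeta)+o(t)$. By (\ref{mid}), the height of $\Mid(y_t)$ is $t\,\EX[Wa]+o(t)$. This height is a lower bound for the distance from $o$.

For (a), take $a=W^{p'-1}$. Then $\EX[Wa]/\|a\|_p=\|W\|_{p'}$, which exceeds $K$ for large $m$ by Fatou's lemma. For (b), let $a$ be the indicator of $\lfloor\alpha2^N\rfloor$ sequences on which $W$ is largest. The decreasing rearrangement of $W$ converges almost everywhere to that of $Z_\beta$. So Fatou's lemma gives $\EX[Wa]>A$ for large $m$.

Fix such an $m$ and then a small $t>0$. This proves both statements for iterated midpoints. The inequalities are strict, so Lemma \ref{sim} transfers them to (\ref{S1}).
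\end{proof}

These examples perturb many agents by a small amount. The next theorem treats perturbations of fixed size, and a single agent.

\begin{thm}\label{single}
There is $c(r)>0$ with the following properties.
\begin{enumerate}
\item[(a)] For $n\ge2$, let $\Gamma_n$ be the supremum of $d(w_\infty(\w_0),w_\infty(\tilde\w_0))$ over complete gossip schedules and over pairs of configurations in $\X^n$ that differ at one agent. Then
\[
c(r)\,n^{\beta-1}\le\Gamma_n\le\frac{2r(4/\pi)^\beta}{1-\beta}\,n^{\beta-1}.
\]
\item[(b)] For $0<\alpha<1$ there are a connected regular graph and two configurations in $\X^n$, differing at no more than $\alpha n$ agents, whose consensus values under (\ref{S1}) are at least $c(r)\alpha^{1-\beta}$ apart for every $0<\epsilon\le1/\Delta$.
\end{enumerate}
\end{thm}

\begin{proof}
The upper bound follows from Corollary \ref{cor}(b), Lemma \ref{conv} and (\ref{Ab}). For the lower bounds, fix an integer $m$ such that $\mu:=m\pi^2/8$ satisfies $e^{(1-\beta)\mu}\ge16$. All constants below depend only on $r$.

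\emph{Step 1: a walk with growing steps.} Let $L\ge1$ and $\delta_l=r2^{-l}$. The walk starts at $0$, is frozen at $\pm r$, and passes through stages $l=L,L-1,\dots,1$. In stage $l$ it first takes $m4^l$ \emph{regular} steps $\pm\delta_l$. It then takes one more such step if it is at an odd multiple of $\delta_l$, and otherwise waits for one time unit. After stage $l$ it lies in $\delta_{l-1}\mathbb Z$, so it ends in $\{-r,0,r\}$. We say that it \emph{survives} if it ends at $0$. A \emph{node} is a reachable pair $v=(t,\xi)$ of time and position, and its \emph{children} are its one or two successors.

Let $\chi(\xi)=\cos(\pi\xi/2r)$. At the final time, $\chi$ is the indicator of survival. A regular step of stage $l$ multiplies the expectation of $\chi$ by $\cos(\pi2^{-l-1})$. The extra step multiplies it by a factor between this number and $1$. On $[0,\pi/4]$ we have $t^2/2\le-\log\cos t\le t^2/2+Ct^4$. So the survival probability $\alpha_L$ satisfies
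\begin{equation}\label{surv}
ce^{-\mu L}\le\alpha_L\le e^{-\mu L}.
\end{equation}
Likewise, from any node in stage $l$ or at its end, the survival probability is at most $e^{-\mu(l-1)}$.

\emph{Step 2: the height of the root.} Assign the points $\gamma(\pm r)$ to the terminal nodes $\pm r$, and $o'=(\cos r,0,\sin r)\in\X$ to the terminal node $0$. Working backwards, let $Y_v$ be the midpoint of the values at the children of $v$, or the value at its only child. Each $Y_v$ is an iterated midpoint over the remaining signs of the walk. With $o$ in place of $o'$, the value at $(t,\xi)$ would be $\gamma(\xi)$. So for nodes in stage $l$ or at its end, Corollary \ref{cor}(b) gives
\[
d(Y_{(t,\xi)},\gamma(\xi))\le rA_\beta(e^{-\mu(l-1)})\le C16^{-l}.
\]
At a regular step of stage $l$ from an unfrozen node $v$, let $\delta(v)$ be half the distance between the values at the children. Then $\delta(v)\ge\delta_l-C16^{-l}$, and hence $\delta(v)^2\ge\delta_l^2-C16^{-l}$. Along every surviving path,
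\[
\prod_v\frac1{\cos\delta(v)}\ge\exp\Big(\frac12\sum_{l=1}^Lm4^l(\delta_l^2-C16^{-l})\Big)\ge ce^{mr^2L/2}=ce^{\beta\mu L}.
\]
The extra steps contribute factors at least $1$. By (\ref{mid}) and (\ref{surv}),
\begin{equation}\label{height}
\text{height of }Y_{\rm root}\ \ge\ \alpha_L\cdot ce^{\beta\mu L}\sin r\ \ge\ ce^{-(1-\beta)\mu L}.
\end{equation}
For (b), take the least $L\ge1$ with $e^{-\mu L}\le\alpha$. Apply Lemma \ref{sim} to the two inputs in which the surviving sign sequences carry $o$ and $o'$ respectively.

\emph{Step 3: realization with few agents.} Give the root a demand $n_{\rm root}=\lceil e^{\mu L}\rceil$. A node $v$ with two children requests $\lceil n_v/2\rceil$ agents from each. A node with one child requests $n_v$ agents from it. The demand of any node other than the root is the sum of the requests made to it.

Place $n_v$ agents at $Y_v$ for each terminal node $v$, and process the nodes backwards in time. Each node collects the agents it requested. If it has two children, it pairs the agents of one child with those of the other, lets each pair gossip, and keeps $n_v$ of them. An agent left over stays idle. By induction, the agents held by $v$ are at $Y_v$.

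The demands evolve like mass carried by the walk, with at most one unit added by rounding at each node with two children. Stage $l$ has at most $(m4^l+1)2^{l+1}\le4m8^l$ such nodes. Since $e^\mu\ge16$, the total number of agents is at most $C_1e^{\mu L}$. The number that start at $o'$ is at most
\[
n_{\rm root}\alpha_L+\sum_{l\ge1}4m8^le^{-\mu(l-1)}\le2+64m.
\]

Given $n\ge C_1e^\mu$, take the largest $L$ with $C_1e^{\mu L}\le n$ and put the unused agents at $o$. Run the schedule above and then cycle through all pairs. All heights are nonnegative, so by (\ref{mid}) their sum never decreases. By (\ref{height}), the consensus value has height at least $ce^{\beta\mu L}/n\ge cn^{\beta-1}$. If the agents at $o'$ start at $o$ instead, the height is $0$. Make these replacements one at a time. There are at most $2+64m$ of them, so one moves the consensus value by at least $cn^{\beta-1}/(2+64m)$.

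For $n<C_1e^\mu$, put one agent at $o'$ and the others at $o$. The limit has height at least $(\sin r)/n$, which suffices after decreasing $c(r)$.
\end{proof}

\subsection{Geodesically Convex Consensus Potentials}

We return to a general $\M$, and to the convexity of $\varphi$.

\begin{thm}\label{convex}
For $1/(1-\beta)<p<\infty$ there is a geodesically convex function $\psi$ on $\X\times\X$ with
\[
\big(\cos r\sqrt{\kappa p'}\,\big)^{p-1}d^p\le\psi\le d^p.
\]
On a sphere of curvature $\kappa$ and dimension at least two, this constant is the largest possible. On such a sphere no positive constant is possible for $1<p\le1/(1-\beta)$.
\end{thm}

\begin{proof}
Let $\psi(x,\tilde x)$ be the infimum of $2^{-N}\sum_\zeta d^p(y(\zeta),\tilde y(\zeta))$ over all $N\ge0$ and all $y,\tilde y$ with $\Mid(y)=x$ and $\Mid(\tilde y)=\tilde x$. Taking $N=0$ gives $\psi\le d^p$. Corollary \ref{cor}(a) gives $\psi\ge K_p(\beta)^{-p}d^p$, which is the stated bound.

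A representation can be lengthened by adding signs on which nothing depends. Two representations of equal length can be joined by a new first sign. Hence $\psi$ is midpoint convex along geodesics of $\X\times\X$. Being bounded, it is convex.

Conversely, suppose $\psi$ is convex and $cd^p\le\psi\le d^p$. Using convexity $N$ times gives
\[
c\,d^p(\Mid(y),\Mid(\tilde y))\le2^{-N}\sum_\zeta d^p(y(\zeta),\tilde y(\zeta)).
\]
On the sphere, Theorem \ref{sharp}(a) then forces $c\le K_p(\beta)^{-p}$.
\end{proof}

Take $p=2$ and sum over the edges of a connected graph with $n\ge2$. For $r<\pi/\sqrt{8\kappa}$ we obtain a convex function $\tilde\varphi$ on $\X^n$ with
\begin{equation}\label{repair}
\cos(r\sqrt{2\kappa})\,\varphi\le\tilde\varphi\le\varphi.
\end{equation}
On configurations $(x,\tilde x,\dots,\tilde x)$, the potential $\varphi$ is a positive multiple of $d^2(x,\tilde x)$. So on the sphere the constant in (\ref{repair}) is optimal for every such graph, and for $r\ge\pi/\sqrt{8\kappa}$ no convex function is comparable to $\varphi$. This is the sharp substitute for \cite[Lemma 4]{Shah}.

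\section{Examples}

We work out two cases, on the two manifolds used in the experiments of \cite{Shah}.

\subsection{A Ring on the Sphere}

\begin{thm}\label{ring}
Fix $0<r<\pi/2$ and $0<\epsilon<\frac12$. Run (\ref{S1}) on the unit sphere over the cycle $\mathbb Z_n$. Let the agents $1,\dots,m$, where $m=\lfloor n/2\rfloor$, start at $\gamma(r)$, and let the others start at $\gamma(-r)$. As $n\to\infty$, uniformly in $k\ge n^2$,
\[
\frac1n\sum_iI_{i0}(k)\ge n^{-1+\frac{\pi}{2\sqrt3}\beta-o(1)},\qquad\frac\pi{2\sqrt3}=0.906\ldots
\]
\end{thm}

In Euclidean space the left side equals $1/n$.

\begin{proof}
We have $w^i_k=\gamma(x_k(i))$ with $x_k=Q^kx_0$. Write $p_k(i)=(Q^k)_{0i}$. The increments in space and in time are
\[
g_k(i):=x_k(i+1)-x_k(i)=2r\big(p_k(i)-p_k(i-m)\big),\qquad v_k(i):=\epsilon\big(g_k(i)-g_k(i-1)\big).
\]
The eigenvalues of $Q$ satisfy $|1-2\epsilon(1-\cos\vartheta)|\le e^{-c\vartheta^2}$ for $|\vartheta|\le\pi$, and $g_0$ has mean zero. For $k\ge1$, Fourier inversion gives
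\begin{equation}\label{four}
|g_k|\le\frac Cn\sum_{j\ge1}e^{-ckj^2/n^2}\le\frac C{\sqrt k},\qquad
|v_k|\le\frac C{n^2}\sum_{j\ge1}je^{-ckj^2/n^2}\le\frac Ck.
\end{equation}

Give agent $0$ the initial variation $(0,0,1)$. In this direction, equality holds in (\ref{comp}). By formula (\ref{dz}) of Appendix I, the variations of the heights obey $J_{k+1}(i)=\sum_jq_{ij}G_k(i,j)J_k(j)$, where
\begin{gather*}
G_k(i,i+1)=\frac{\sigma(g_k(i))}{\sigma(v_k(i))},\qquad G_k(i,i-1)=\frac{\sigma(g_k(i-1))}{\sigma(v_k(i))},\\
G_k(i,i)=\frac1{\sigma(v_k(i))}\Big(1+\frac{\epsilon h(g_k(i))+\epsilon h(g_k(i-1))-h(v_k(i))}{1-2\epsilon}\Big).
\end{gather*}
The last numerator is nonnegative, since $h$ is even and convex with $h(0)=0$.

Let $X_l$ be the walk with transition matrix $Q$ started at $0$. Since $Q$ is symmetric, $\sum_iJ_k(i)=\EX\prod_{l<k}G_l(X_{l+1},X_l)$. Using $\log\sigma(t)\ge t^2/6$, $h(t)\ge t^2/3$, $\log(1+t)\ge t-t^2/2$ for $t\ge0$, and (\ref{four}), we get
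\[
\EX[\log G_l(X_{l+1},X_l)\mid X_l=i]\ge\frac\epsilon2\big(g_l(i)^2+g_l(i-1)^2\big)-\frac C{(l+1)^2}.
\]
By Jensen's inequality,
\[
\log\sum_iI_{i0}(k)\ge\sum_{l<k}\frac\epsilon2\sum_ip_l(i)\big(g_l(i)^2+g_l(i-1)^2\big)-C.
\]

Keep only the terms with $\log n\le l\le n^2/\log^2n$. For these $l$, Hoeffding's inequality shows that the walk lifted to $\mathbb Z$ is at distance at least $n/4$ from $0$ with probability $o(1/n)$. Let $\phi_l$ be the centred Gaussian density of variance $2\epsilon l$. For each fixed $a$, the local central limit theorem gives $p_l(i)\sim\phi_l(i)$ and $g_l(i)\sim2r\phi_l(i)$, uniformly in $|i|\le a\sqrt l$. Letting $a$ grow, the $l$-th term is at least
\[
(1-o(1))\,4r^2\epsilon\int\phi_l^3=(1-o(1))\frac{r^2}{\sqrt3\,\pi l}.
\]
These bounds sum to $\big(\frac{2r^2}{\sqrt3\pi}-o(1)\big)\log n$, and $\frac{2r^2}{\sqrt3\pi}=\frac\pi{2\sqrt3}\beta$.
\end{proof}

\subsection{Subspaces in Principal Component Analysis}

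The lower bounds use only a totally geodesic cap of curvature $\kappa$ and radius $r$ centred at $o$. Consider a real Grassmannian of subspaces of dimension and codimension at least two, with distance the Euclidean norm of the principal angles. It has $\kappa=2$ and injectivity radius $\pi/2$ \cite{Bend}, so $r_c=\pi/4$ and $\beta=8r^2/\pi^2$.

The complex lines in $\mathbb C^2=\mathbb R^4$ form a sphere of curvature $2$. It is totally geodesic, being the fixed set of the isometry induced by multiplication by $\sqrt{-1}$. Adding a fixed orthogonal subspace embeds it in each of these Grassmannians, so the bounds of Section 4 are sharp there too. Under gossip, one node can move the agreed subspace by an amount of order $n^{-1+8r^2/\pi^2}$. The best $\ell^2$ constant is $(\cos2r)^{-1/2}$, which blows up exactly at $r_c$.

\section*{Appendix I: Proof of Lemma \ref{step} for (C1)}

Put $x=y_i$, $v_j=\Log_xy_j$, $v=\sum_jq_jv_j$ and $S=\sum_jq_j\|v_j\|^2$, so that $z=\Exp_xv$. Since $v_i=0$ and $\sum_{j\ne i}q_j\le s$, we have $\|v\|\le2rs$. By Cauchy--Schwarz,
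\begin{equation}\label{cs}
\|v\|^2\le\|v\|\sum_jq_j\|v_j\|\le sS.
\end{equation}
Take $s$ so small that the segment $\Exp_x(tv)$, $0\le t\le1$, stays in a fixed closed ball about $o$ of radius less than $r_c$. The constants below come from compactness of that ball and depend only on $\M$, $\X$ and $b$.

\emph{Invariance.} Strong convexity gives $f(y_j)\ge f(x)+\langle\grad f(x),v_j\rangle+c\|v_j\|^2$. Taylor's formula gives $f(z)\le f(x)+\langle\grad f(x),v\rangle+C\|v\|^2$. Hence
\[
f(z)\le\sum_jq_jf(y_j)-(c-Cs)S.
\]
For small $s$ this proves the last assertion of the lemma and shows that $z\in\X$.

\emph{The residual.} Let $\mathcal T_z^x$ denote parallel transport along the segment. The vector
\[
\mathcal T_z^x\Log_z(\Exp_xa)-(a-v),\qquad z=\Exp_xv,
\]
is smooth in $(x,v,a)$, and it vanishes when $v=0$ or $a=0$. So its norm is at most $C\|v\|\|a\|$ for $a$ in the star-shaped set $\Log_x\X$. Since $\sum_jq_j(v_j-v)=0$, (\ref{cs}) gives
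\begin{equation}\label{res}
\Big\|\sum_jq_j\Log_zy_j\Big\|\le CsS.
\end{equation}

\emph{The derivatives.} Differentiating $\Log_xz=\sum_{j\ne i}q_j\Log_xy_j$ gives
\begin{equation}\label{dz}
\dot z=(D\Exp_x)_v\Big[\Big(H_{x,z}-\sum_{j\ne i}q_jH_{x,y_j}\Big)\dot x+\sum_{j\ne i}q_j(D_{y_j}\Log_xy_j)\dot y_j\Big].
\end{equation}
This identity only requires the distances to be below the injectivity radius. The Jacobi equation gives $\|(D\Exp_x)_v\|\le1+C\|v\|^2$ and $\|H_{x,z}-\mathrm{Id}\|\le C\|v\|^2$.

Put $E=\sum_jq_jh(\|v_j\|)$, so that $S/3\le E\le CS$. The self-adjoint operator acting on $\dot x$ inside the bracket is within $Cs$ of the identity, so it is positive for small $s$. By (\ref{comp}) and $h(\sqrt\kappa\,t)\le\kappa h(t)$, its eigenvalues are at most $q_i+\kappa E+CsS$. Since $q_i\ge1-s$,
\[
\|\partial z/\partial x\|\le q_i(1+\kappa E+CsS).
\]

For $j\ne i$ we claim that $\sigma(\sqrt\kappa\|v_j\|)\le(1+C\|v\|^2)\sigma(\theta_j)$. If $(1-\sqrt\kappa)\|v_j\|\ge\|v\|$, then $\theta_j\ge\|v_j\|-\|v\|\ge\sqrt\kappa\|v_j\|$, and the claim follows by monotonicity. Otherwise $\|v_j\|\le C\|v\|$, and the left side is at most $1+C\|v\|^2$. By (\ref{comp}) and (\ref{dz}), the first inequality in (\ref{Lam}) therefore holds for all $j$ with $\Lambda=1+\kappa E+CsS$.

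\emph{Conclusion.} The function $h$ is convex, and $0\le h'(t)\le Ct$ on $[0,2r]$. So $h(\theta_j)\ge h(\|v_j\|)-C\|v_j\|\|v\|$. With (\ref{cs}) and (\ref{res}) this yields
\[
\sum_jq_jh(\theta_j)-C_0\Big\|\sum_jq_j\Log_zy_j\Big\|-(\Lambda-1)\ge(1-\kappa)E-CsS\ge\Big(\frac{1-\kappa}3-Cs\Big)S.
\]
The right side is nonnegative for small $s$, and $1-1/\Lambda\le\Lambda-1$. \qed

\section*{Appendix II: Proof of Lemma \ref{sim}}

Fix $b\in(\beta,1)$ and an integer $L\ge1/s_0$. Take the Cartesian product of the complete bipartite graphs with parts of size $L^l$, for $l=1,\dots,N+1$. It is connected and regular, of degree $\Delta=\sum_{l=1}^{N+1}L^l$. Label a vertex by the sides on which it lies in the first $N$ factors.

Iteration (\ref{S1}) preserves configurations that depend only on the label. On these it acts as (C1) on the cube $\{\pm1\}^N$, with weight $\lambda_l=\epsilon L^l$ on the edges that flip the $l$-th sign. The last factor contributes nothing. The step length on the cube is $\sum_{l\le N}\lambda_l\le1/L\le s_0$.

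Let $F$ be one round on the cube, and measure the distance between configurations by the maximum over agents. By Lemma \ref{conv}, the limit map $w_\infty$ exists and is $K_\infty(b)$-Lipschitz, uniformly in $L$ and $\epsilon$. It satisfies $w_\infty\circ F=w_\infty$.

Let $F_l$ be the round that uses only the edges in direction $l$. Suppose a configuration $\mathbf x$ depends only on the first $l$ signs. Directions above $l$ then contribute nothing to $F\mathbf x$. Directions below $l$ contribute tangent vectors of total norm at most $2r\sum_{j<l}\lambda_j\le4r\lambda_l/L$. Hence
\begin{equation}\label{shadow}
d\big(w_\infty(\mathbf x),w_\infty(F_l\mathbf x)\big)=d\big(w_\infty(F\mathbf x),w_\infty(F_l\mathbf x)\big)\le C\lambda_l/L.
\end{equation}

Let $\mathbf y_l$ be the configuration obtained from $y$ by taking midpoints over the signs $N,\dots,l+1$. Thus $\mathbf y_N=y$, and $\mathbf y_0$ is constant with value $\Mid(y)$. The map $F_l$ moves the two points of each pair symmetrically along their geodesic. So $F_l^k\mathbf y_l$ depends only on the first $l$ signs, and it is within $r(1-2\lambda_l)^k$ of $\mathbf y_{l-1}$. Summing (\ref{shadow}) over $k=\lceil\sqrt L/\lambda_l\rceil$ rounds gives
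\[
d\big(w_\infty(\mathbf y_l),w_\infty(\mathbf y_{l-1})\big)\le C/\sqrt L+K_\infty(b)\,re^{-2\sqrt L}.
\]
Summing over $l$ gives $d(w_\infty(y),\Mid(y))\le CN/\sqrt L$, which is less than $\eta$ for large $L$. \qed

\end{document}
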